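# LDPC Convolutional Codes within an Inverse-Ackermann Factor of Anytime Reliability on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the error probability of belief propagation can decay with the delay $d$ when the packets of an LDPC convolutional code have finite length. On the binary erasure channel, for every packet length and every rate below capacity, we prove that there are time-varying codes whose error probability is at most $\exp(-d/\alpha(d)^{O(\alpha(d))})$ for large $d$, uniformly in time. Here $\alpha$ is the inverse Ackermann function. The codes have no redundant checks, and their average degree is polylogarithmic in time. Moreover, if the packet length may grow with time $t$ as $\alpha(t)^{O(\alpha(t))}$, at constant rate, the construction is anytime reliable with any prescribed exponent.

## I. Introduction

When an unstable system is controlled over a noisy channel, a decoding error is amplified for as long as it stays uncorrected. Sahai and Mitter [1] therefore call a scheme *anytime reliable* if its error probability at delay $d$ decays as $e^{-\beta d}$. Tree codes [2] and random causal linear codes [3] have this property under maximum-likelihood decoding. Explicit good tree codes are now known [4], [5], with an efficient algebraic decoder in [5].

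Dössel et al. [6] proposed LDPC convolutional codes with belief propagation (BP) for the erasure channel. Tarable, Nordio, Dabbene and Tempo [7] enlarged this family and studied it on the AWGN channel, and spatially coupled variants appear in [8]. These analyses first let the lifting order, and hence the packet length, tend to infinity. At finite length, certain erasure patterns block the decoder; Grosjean et al. [9] studied this difficulty and the use of feedback against it. We ask what BP can guarantee at finite length, without feedback, if the Tanner graph is designed for that purpose.

The classical approach gives each time scale its own block code [10], which yields relative distance of order $1/\log t$ at constant rate [11]. Recursive versions replace $\log t$ by powers of $\log\log t$, and the limits of such layered constructions are studied in [12]. Here, instead, each check in the main part of the graph serves many scales.

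The contributions are the following, for the binary erasure channel (BEC) at any rate below capacity.

- At every fixed packet length, we obtain time-varying codes whose BP error exponent is $d/\alpha(d)^{O(\alpha(d))}$ (Theorem 1). The denominator grows more slowly than $\log^* d$. By comparison, the family of [6], [7] cannot exceed $O(d/\log d)$.
- With packets of length $\alpha(t)^{O(\alpha(t))}$, we obtain anytime reliability with any exponent (Theorem 2).

The proofs are probabilistic and the constants are far from practical. We do not claim that the inverse-Ackermann factor is optimal.

Several ingredients are borrowed. Shifting packets so that they can be peeled bit by bit is zigzag decoding [13], which Nozaki [14] combined with random sparse graphs. Shifts also let one parity symbol serve many scales in [4], [5]. The recursion in [5] ends with a short code decoded by exhaustive search, an option that BP does not have. Our block codes follow Spielman [15], and our hierarchy of scales is of the kind used for interval queries [16].

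Section II gives the model and Section III builds the codes. Section IV bounds their stopping sets and their error probability. Section V compares them with the earlier family and treats growing packets.

## II. System model

At each step $t=1,2,\dots$, the sensor produces $k=rk_0$ information bits and transmits a packet of $n=rn_0$ bits. The integer $r\ge1$ sets the packet size, as the lifting order does in [7]. The channel erases bits independently with probability $\epsilon>0$, and $k_0/n_0<1-\epsilon$.

A code is *sequential* if its bits are ordered and each is either an input or a parity bit equal to the sum of some earlier bits. Its Tanner graph has exactly one check per parity bit, expressing this relation. A *causal code* is a sequential code with $k$ inputs and $n-k$ parity bits per step. Its parity-check matrix $\mathbf Z_{[1:t]}$ is block lower triangular with full-rank diagonal blocks. Unlike [7], we do not require it to be Toeplitz or a protograph lift, and we let parity bits enter later checks.

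A *stopping set* is a set $S$ of bits such that no check has exactly one neighbor in $S$. On the BEC, BP run to convergence leaves erased the largest stopping set contained in the erased bits [17]. We use two immediate facts:

- A stopping set restricts to a stopping set of any component code.
- Fixing inputs to zero and deleting them creates no new stopping sets.

Let $P_e(t,d)$ be the probability that BP on $\mathbf Z_{[1:t]}$ leaves erased an information bit of some step $t'\le t-d+1$. This upper-bounds the probability, used in [7], that the oldest error has delay exactly $d$. The code is anytime reliable with exponent $\beta$ if $P_e(t,d)\le Ke^{-\beta d}$ for all $t$ and all $d\ge d_0$, with $K,d_0$ constant.

Writing $F^{(j)}$ for the $j$-fold iterate of $F$, define

$$F_1(x)=x+1,\qquad F_{h+1}(x)=F_h^{(x+1)}(x),\qquad \alpha(d)=\min\{h:F_h(1)>d\}.$$

The sequence $F_h(1)$ begins $2,3,7,2047$, and its fifth term exceeds a tower of $2048$ twos. By induction, $F_h(x)\ge x+h$ for $x\ge1$.

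## III. LDPC convolutional encoding schemes with shared checks

### A. Component graphs

**Lemma 1.** For $N\ge M\ge1$, there is a bipartite graph with $N$ left vertices of degree at most $8$ and $M$ right vertices, with the following property. For every left set $U$ with $|U|\le2^{-11}M^2/N$, at least $2|U|$ right vertices have exactly one neighbor in $U$.

*Proof.* Let each left vertex draw eight independent uniform neighbors, and merge repeated edges. If a set of size $s$ has at most $5s$ neighbors, then at least $3s$ of its $8s$ draws repeat an earlier one. For $1\le s\le2^{-11}M^2/N$, the probability that such a set exists is at most

$$(eN/s)^s\,2^{8s}(8s/M)^{3s}\le(e/32)^s.$$

These bounds sum to less than one. Finally, if $8s$ draws reach at least $5s$ vertices, at least $2s$ vertices are reached exactly once. ∎

**Lemma 2.** Let $\gamma=2^{-13}$, let $M$ be a power of two, and let $N\ge M$. There is a sequential code with $N$ inputs, $4M$ parity bits and $O(N)$ edges, in which every stopping set containing an input has at least $\gamma M^2/N$ elements.

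*Proof.* We first build a code $\mathcal S_M$ with $M$ inputs and length $4M$, in which such sets have at least $\gamma M$ elements. For $M=1$, use repetition. For $M\ge2$:

1. compute $M/2$ parity bits of the inputs with the graph of Lemma 1;
2. encode these with $\mathcal S_{M/2}$, obtaining a set $Z$ of $2M$ bits;
3. append $M$ parity bits of $Z$, again using Lemma 1.

Suppose that a stopping set $S$ contains an input and $|S|<\gamma M$. By Lemma 1, it contains a parity bit from step 1. By induction, $|S\cap Z|\ge\gamma M/2$. Lemma 1 then forces at least $\gamma M$ bits from step 3 into $S$, a contradiction.

For general $N$, compute $M$ parity bits with Lemma 1 and encode them with $\mathcal S_M$. A stopping set containing an input either has more than $2^{-11}M^2/N$ elements or contains an input of $\mathcal S_M$. Both cases give the bound. ∎

**Lemma 3.** Let $M$ divide $N$ and let $\Delta\geq1$ be an integer. There is a bipartite graph with $N$ left vertices of degree at most $\Delta$ and $M$ right vertices of degree at most $\Delta N/M$, in which every left set of size at least $3N/\Delta$ has more than $M/2$ neighbors.

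*Proof.* Take the union of $\Delta$ independent uniform $(N/M)$-to-one maps. They all send a given such set $U$ into a given set of at most $M/2$ vertices with probability at most $2^{-\Delta|U|}\le2^{-3N}$. There are at most $2^{2N}$ pairs of sets. ∎

Now give each edge $(c,v)$ of a bipartite graph an integer *shift* $\sigma(c,v)$, where $c$ is a right vertex and $v$ a left vertex. Given a labeling $x$ of the left vertices by $\mathbb Z\cup\{\infty\}$, call $c$ *tied* if two distinct neighbors $v,v'$ satisfy

$$x(v)+\sigma(c,v)=x(v')+\sigma(c,v')<\infty.\tag{1}$$

**Lemma 4.** Every countable bipartite graph with degrees at most $D$ has shifts in $\{0,\dots,9D^9-1\}$ with the following property. For every labeling, every finite set $\mathcal K$ of tied vertices has at least $|\mathcal K|/2$ neighbors with finite label.

*Proof.* A *configuration of size $s$* consists of $2s$ distinct right vertices, each with a chosen pair of distinct neighbors, such that the pairs form a connected multigraph on $s$ left vertices. It is *balanced* if some labeling satisfies (1) for all its pairs.

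If $\mathcal K$ violates the claim, choose one tied pair for each of its elements. Some component of the resulting multigraph has more than twice as many edges as vertices, so it contains a balanced configuration. It therefore suffices to exclude balanced configurations.

Choose the shifts independently and uniformly. The shifts on a spanning tree of a configuration determine its labels up to a constant. Each of the other $s+1$ pairs then satisfies (1) independently, with probability at most $1/(9D^9)$. Thus the configuration is balanced with probability at most $(9D^9)^{-s}$.

A configuration containing $c$ is described by a closed walk that starts at a neighbor of $c$ and traverses each pair twice. Hence at most $D^{8s+1}\le D^{9s}$ configurations of size $s$ contain $c$. Give each the weight $z_s=(4D^9)^{-s}$. The weights of all configurations containing $c$ sum to at most $1/3$, so the product of their factors $1-z$ is at least $2/3$.

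A configuration depends only on the shifts at its $2s$ right vertices, and

$$(9D^9)^{-s}=z_s\,(2/3)^{2s}.$$

So each bad event $E$ satisfies $\mathbb P(E)\le z_E\prod_{E'\sim E}(1-z_{E'})$, where $E'\sim E$ means sharing a right vertex. By the Lovász local lemma [18], any finite family of these events can be avoided. By compactness, all can be avoided. ∎

We also need one published coding theorem. For every $R'<1-\epsilon$ and $\zeta>0$, there is a sequential block code of rate at least $R'$ for which BP leaves erased an expected fraction at most $\zeta$ of the inputs. The capacity-achieving systematic irregular repeat-accumulate codes of [19] provide such codes.

**Lemma 5.** For every $R<1-\epsilon$ there is $\kappa>0$ such that the following holds for all large $N$. Some sequential code with $N$ inputs, length at most $N/R$ and $O(N)$ edges lets BP recover all inputs with probability at least $1-e^{-\kappa N}$.

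*Proof.* Choose $\lambda\in(0,1)$ and $R'$ with $(1+\lambda)R<R'<1-\epsilon$. Apply Lemma 2 with $\lambda N/8<M\le\lambda N/4$, obtaining $N'\le(1+\lambda)N$ bits. Every stopping set containing an input includes at least $4\zeta N'$ of them, where $\zeta=\gamma\lambda^2/512$.

Take a fixed code as above for $R'$ and $\zeta$, with $k_1$ inputs. Encode the $N'$ bits with $m=\lceil N'/k_1\rceil$ copies of it, deleting surplus inputs. For large $N$, the length is at most $N/R$ and $mk_1\le2N'$. A failure requires the copies, decoded separately, to leave an average fraction at least $2\zeta$ of their inputs erased. By Hoeffding's inequality, this has probability at most $e^{-2m\zeta^2}$. ∎

### B. Time scales

Let $A_h=\{1,F_h(1),F_h^{(2)}(1),\dots\}$. Then $A_1$ consists of all positive integers, and $A_{h+1}\subseteq A_h$. Exactly $p$ elements of $A_h$ lie strictly between consecutive elements $p$ and $F_{h+1}(p)$ of $A_{h+1}$.

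A *scale* is an integer $a\ge2$. Its *rank*, *parent* and *weight* are

$$h(a)=\max\{h:a\in A_h\},\qquad p(a)=\max\{p\in A_{h(a)+1}:p<a\},\qquad w(a)=\max\{h(a),p(a)\}.$$

They have the following properties.

- **(S1)** We have $a\ge F_{h(a)}(p(a))\ge p(a)+h(a)$, so $w(a)<a$. Also $h(a)<\alpha(a)$, since $a\ge F_j(1)$ for all $j\le h(a)$.
- **(S2)** If $p=p(a)>1$, then $h(a)<h(p)<p$, so $w(a)=p$.
- **(S3)** At most $p$ scales have parent $p$ and a given rank. By (S2), at most $w(w-1)+1\le w^2$ scales have weight $w$.
- **(S4)** Every scale in $(p(a),a]$ has rank at most $h(a)$. Those of rank $h(a)$ have parent $p(a)$.

### C. The outer code

Fix a power of two $q\ge4$. The outer code consists of *frames* $\tau=0,1,\dots$. Each frame has $q-2$ inputs, one *private* parity bit and one *shared* parity bit.

Let $L_a=(16q)^aL_0$, where $L_0$ is the least power of two such that

$$L_a\ge9\,(2^{27}q^3a^{11})^9\qquad\text{for all }a\ge1.\tag{2}$$

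An *$a$-block* is an interval of frames $[iL_a,(i+1)L_a)$. The two $a$-blocks following $B$ are written $B+1$ and $B+2$. Put

$$\eta_a=2^{-21}q^{-2}w(a)^{-8}.$$

By (2), $\eta_aL_a\ge a^2$.

Let $\mu_a\in[2w(a)^4,4w(a)^4)$ and $\nu_h\in[2h^2,4h^2)$ be powers of two. We have $\sum_h1/\nu_h<1$, and (S3) gives $\sum_a1/\mu_a<1$. Choosing greedily in order of increasing modulus, we can therefore assign:

- to each scale $a$, the private bits of a residue class of frames modulo $\mu_a$;
- to each rank $h$, the shared bits of a residue class of frames modulo $\nu_h$;

with no bit assigned twice. Parity bits that receive no summands below are zero.

**Private checks.** For each scale $a$ and each $a$-block $B$, encode all $qL_a$ bits of $B$ by Lemma 2 with $M=L_a/(4\mu_a)$. Place the parity bits, in order, in the private bits of scale $a$ in $B+1$.

Say that a stopping set *occupies* a frame if it contains one of its bits. Since a frame has $q$ bits, Lemma 2 gives:

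> **(P)** If a stopping set occupies a frame of an $a$-block $B$, and the graph extends through $B+1$, then it occupies at least $\eta_aL_a$ frames of $B\cup(B+1)$.

**Shared checks.** Fix a rank $h$ and $p\in A_{h+1}$ with $p>1$. Divide the frames into consecutive *groups* of length $g=2q\nu_hL_p$. Each group contains $2qL_p$ shared checks of rank $h$. If $a$ has rank $h$ and parent $p$, then $L_a\ge(16q)^hL_p\ge g$ by (S1), so $g$ divides $L_a$.

Define a graph $\Gamma_{h,p}$ whose left vertices are the $p$-blocks and whose right vertices are the groups. For each scale $a$ of rank $h$ and parent $p$, and each $a$-block $B$, join the $p$-blocks in $B$ to the groups in $B+2$ by Lemma 3 with $\Delta=6/\eta_a$. By (S2) and (S3), all degrees are at most

$$p\cdot2q\nu_h\cdot6\cdot2^{21}q^2p^8\le2^{27}q^3p^{11}.$$

Choose shifts by Lemma 4. They are smaller than $L_p$ by (2).

Number from zero the $qL_p$ bits of each $p$-block and the shared checks of rank $h$ in each group. For every edge $(c,v)$ and every $j$, add bit $j$ of $v$ to check $j+\sigma(c,v)$ of $c$.

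We do this for all $h$ and $p$, so a shared check sums contributions from many scales of its rank. Note that

$$\text{a contribution of scale }a\text{ reaches back more than }L_a\text{ and fewer than }3L_a\text{ frames}.\tag{3}$$

In particular, contributions of different scales never cancel, and every check is finite. Every parity bit depends only on earlier frames, so the code is sequential.

### D. The transmitted code

Choose $R<1-\epsilon$ and $q$ with $R(q-2)/q>k_0/n_0$. For a large integer $u$, let frame $\tau$ carry the $urk_0$ information bits of steps $\tau u+1,\dots,(\tau+1)u$.

Feed these bits to $\lceil urk_0/(q-2)\rceil$ parallel copies of the outer code, deleting surplus inputs. Then encode all outer bits of frame $\tau$ together by the *inner code* of Lemma 5. If $u$ is large enough, independently of $r$, the total length is at most $urn_0$.

Information bits are transmitted as they arrive. The parity bits of frame $\tau$ are transmitted, in order, in the parity positions of the next $u$ steps, and spare positions are zero. This defines a causal code.

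Only $O(\log t)$ scales contribute by step $t$, and scale $a$ contributes $O(a^8)$ edges per bit on average. Thus $\mathbf Z_{[1:t]}$ has $O(rt\log^9t)$ ones. This also bounds the total number of edge operations through step $t$ when BP is implemented as peeling and keeps its state between steps.

## IV. Reliability of the codes on the erasure channel

### A. A lower bound on the size of stopping sets

The idea is to descend from a scale to its parent, losing a factor that depends only on the rank.

**Lemma 6.** Let $S$ be a nonempty stopping set of the outer code on frames $0,\dots,T$, with first occupied frame $\tau_0$. Let $a_0$ be a scale with $\tau_0+8L_{a_0}\le T+1$, and put $\alpha=\alpha(a_0)$. Then $S$ occupies at least

$$\frac{L_{a_0}}{(2^{37}q^3)^{\alpha}\,(\alpha!)^2}$$

frames of $[\tau_0,\tau_0+8L_{a_0})$.

*Proof.* Set $a_{i+1}=p(a_i)$, stopping at the first $a_\ell$ whose parent is $1$. By (S1) and (S2), the ranks $h(a_i)$ are strictly increasing and smaller than $\alpha$. By (S4) and induction on $i$,

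$$\text{every scale in }(a_i,a_0]\text{ has rank less than }h(a_i).\tag{4}$$

Put $\theta_0=\tau_0+1$ and $\theta_{i+1}=\theta_i+4L_{a_i}$. Then $\theta_{\ell+1}\le\tau_0+8L_{a_0}$, so all checks used below are present. Let $m_i$ be the number of $a_i$-blocks containing an occupied frame earlier than $\theta_i$. Thus $m_0=1$. We claim that, for $i<\ell$,

$$m_{i+1}L_{a_{i+1}}\ge\frac{m_iL_{a_i}}{128\,q\,h(a_i)^2}.\tag{5}$$

Write $a=a_i$, $p=a_{i+1}$ and $h=h(a)$. Label each $p$-block $v$ by the smallest index $x(v)$ of one of its bits in $S$, with $x(v)=\infty$ if there is none. Let $\mathcal K$ be the set of groups of $\Gamma_{h,p}$ that lie entirely before $\theta_{i+1}$ and have a neighbor with finite label. We bound $|\mathcal K|$ in both directions.

*Lower bound.* Let $B$ be counted by $m_i$. By (P), some $B'\in\{B,B+1\}$ has at least $\eta_aL_a/2$ occupied frames. So at least a fraction $\eta_a/2=3/\Delta$ of its $p$-blocks have finite label. The block $B'+2$ lies before $\theta_{i+1}$, and by Lemma 3 more than half of its groups belong to $\mathcal K$. Each $B'$ arises from at most two blocks $B$. Hence

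$$|\mathcal K|\ge\frac{m_iL_a}{4g}.\tag{6}$$

*Upper bound.* Call a group *clean* if neither it nor the $p$-block just before it contains an occupied frame. A $p$-block can spoil at most two groups, so at most $2m_{i+1}$ groups of $\mathcal K$ are not clean.

Let $c\in\mathcal K$ be clean, and consider its shared checks of rank $h$. Their own parity bits are not in $S$. A scale $b$ of rank $h$ differs from $p$, and there are three cases for its contributions.

- If $b<p$, then $3L_b<L_p$. By (3) and cleanness, the contributions avoid $S$.
- If $b>a$, then $b>a_0$ by (4), so $L_b>8L_{a_0}$. By (3), the contributions precede $\tau_0$ and avoid $S$.
- If $p<b\le a$, then $b$ has parent $p$ by (S4).

Thus every neighbor in $S$ of these checks comes from $\Gamma_{h,p}$. Consider the check numbered

$$\min_{v\sim c}\,\bigl(x(v)+\sigma(c,v)\bigr).$$

It has exactly one neighbor in $S$ for each $v$ attaining the minimum, and no others. Since $S$ is a stopping set, the minimum is attained at least twice, so $c$ is tied.

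The neighbors of $c$ precede it, so those with finite label are counted by $m_{i+1}$. By Lemma 4, at most $2m_{i+1}$ groups of $\mathcal K$ are clean. Therefore $|\mathcal K|\le4m_{i+1}$. Together with (6) and $g<8qh^2L_p$, this proves (5).

Finally, apply (P) to the blocks counted by $m_\ell$. Each frame is counted at most twice, so at least $\eta_{a_\ell}m_\ell L_{a_\ell}/2$ frames before $\theta_{\ell+1}$ are occupied. Since $a_\ell$ has parent $1$, its weight is $h(a_\ell)<\alpha$. Multiplying (5) over the distinct ranks gives at least

$$2^{-22}q^{-2}\alpha^{-8}\,(128q)^{-\alpha}(\alpha!)^{-2}L_{a_0}$$

occupied frames. The lemma follows from $\alpha^8\le2^{8\alpha}$. ∎

### B. The case of independent erasures

A union bound over all sets of frames of this size would be too weak. We use the fact that (P) forces occupied frames to cluster.

Fix $T$. The *age* of a stopping set with first occupied frame $\tau_0$ is $T+1-\tau_0$. If the age is at least $8L_2$, let $a$ be the largest scale for which $8L_a$ does not exceed it. The *trace* of the stopping set is its set of occupied frames in the window $[\tau_0,\tau_0+8L_a)$.

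**Lemma 7.** For every $T$ and $y$, there are at most $C^y$ traces of size $y$, where $C$ depends only on $q$.

*Proof.* Let $Y$ be a trace of size $y$. By (P), $y\ge\eta_aL_a\ge a$. So there are at most $y$ choices for $a$, and then at most $8L_{y+1}$ for $\tau_0$.

For $2\le b\le a$, let $n_b$ be the number of $b$-blocks meeting $Y$. For all but at most two of them, the following block ends within the window. Property (P) then gives $(n_b-2)b^2\le2y$. Hence $\sum_bn_b\le2a+2y\le4y$.

To describe $Y$, first specify which of the at most nine $a$-blocks meeting the window meet $Y$. Then, for each $b$-block meeting $Y$, specify which of its $(b-1)$-blocks do, or which of its frames do when $b=2$. Each of these latter choices has at most $2^{L_2}$ outcomes. The number of traces is thus at most $y\cdot8L_{y+1}\cdot2^{9+4L_2y}\le C^y$. ∎

**Theorem 1.** Let $k_0/n_0<1-\epsilon$. There are constants $C_0,d_0$, depending only on $k_0,n_0,\epsilon$, with the following property. For every $r\ge1$, some causal code with packet length $rn_0$, rate $k_0/n_0$ and $O(rt\log^9t)$ edges through step $t\geq 2$ satisfies, under BP on the BEC,

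$$P_e(t,d)\le\exp\left(-\frac{rd}{G(\alpha(d))}\right),\qquad G(j)=C_0^{\,j}\,(j!)^2,\tag{7}$$

for all $t$ and all $d\ge d_0$.

*Proof.* Use the code of Section III-D. Call a frame *lost* if BP on its inner code alone fails to recover all its outer bits. Frames are lost independently, each with probability at most $e^{-\kappa ur}$. Choose $u$ so large that, for all $r\ge1$,

$$e^{-\kappa ur}\le e^{-r}/(2C).\tag{8}$$

Put $d_0=16uL_2$ and $C_0=2^{45}q^4u$.

At step $t$, frames $0,\dots,T$ have been transmitted completely, where $T=\lfloor t/u\rfloor-2$. Suppose that an information bit of a step $t'\le t-d+1$ remains erased, with $d\ge d_0$. Its frame has index at most $(t-d)/u$.

Restrict the residual stopping set to frames $0,\dots,T$ of the outer copy containing this bit. We obtain a stopping set $S$ of age at least $d/u-2$, and hence at least $\delta=\lceil d/(2u)\rceil\ge8L_2$. Every frame occupied by $S$ is lost, because the residual set also restricts to a stopping set of that frame's inner code.

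Let $a_0$ be the largest scale with $8L_{a_0}\le\delta$. Then $a_0\le d$ and $L_{a_0}>d/(256qu)$. By Lemma 6, the trace of $S$ has at least

$$y_*=d/G(\alpha(d))$$

elements. All outer copies have their traces in the single family counted by Lemma 7. Therefore

$$P_e(t,d)\le\sum_{y\ge y_*}C^y\left(\frac{e^{-r}}{2C}\right)^y\le e^{-ry_*}.\qquad\blacksquare$$

## V. Results

We now compare (7) with the earlier family. The code simulated in [7], taken from [6], has $k_0=1$ and $n_0=2$. Each check contains its own parity bit and one information bit from every step up to the present. The information bits of two consecutive steps, together with the parity bits of the first, form a stopping set. Hence $P_e(t,d)\ge\epsilon^{3r}$ for all $t\ge d\geq2$. At the same rate, Theorem 1 applies for every $\epsilon<1/2$, even with two-bit packets.

Throughout the family of [7], parity bits have degree one. A standard averaging argument, familiar from radio broadcast [20], limits every code with this feature.

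**Proposition 1.** Suppose that every parity bit has degree one, and that each packet through step $t$ has at most $n$ bits and at least one information bit. For $t\ge2d\ge8$,

$$P_e(t,d)\ge\epsilon^{16nd/J},\qquad J=\left\lfloor\tfrac12\log_2d\right\rfloor.$$

*Proof.* Select each information bit of the last $2d$ steps independently with probability $2^{-i}$. Add the parity bit of every check having exactly one selected neighbor. The result is a stopping set $S$.

For a check with $m$ information neighbors in these steps, the probabilities of adding its parity bit satisfy

$$\sum_{i\ge1}m2^{-i}(1-2^{-i})^{m-1}\le2\sum_{i\ge1}m2^{-i}e^{-m2^{-i}}\le4,$$

where we used $xe^{-x}\le2\int_{x/2}^xe^{-z}\,dz$. So some $i\in\{J+1,\dots,2J\}$ gives $\mathbb E|S|\le8nd/J$.

For this $i$, we have $|S|\le16nd/J$ with probability at least $1/2$. The selection misses the older $d$ steps with probability at most $\exp(-d2^{-2J})\le1/e$. Thus some stopping set of size at most $16nd/J$ contains a sufficiently old information bit, and erasing it causes an error. ∎

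At fixed packet length, such codes have error exponent $O(d/\log d)$. Taking $t=2d$ also shows that a nondecreasing packet length must be $\Omega(\log t)$ for them to be anytime reliable.

### A. Extension to slowly growing packets

For the codes of Section III, much slower growth is enough. We now let step $t$ carry $r(t)k_0$ information bits in a packet of length $r(t)n_0$.

**Theorem 2.** Let $k_0/n_0<1-\epsilon$ and $\beta>0$. There is a causal code of rate $k_0/n_0$, with nondecreasing $r(t)\le\lceil2\beta\,G(\alpha(t)+1)\rceil$, for which BP on the BEC satisfies $P_e(t,d)\le e^{-\beta d}$ for all $t$ and all $d\ge d_1$. The constant $d_1$ depends only on $k_0,n_0,\epsilon$.

*Proof.* In frame $\tau$, use the construction of Section III-D with $r_\tau=\lceil2\beta G(\alpha(\tau)+1)\rceil$. When more outer copies are needed, start them with all their earlier bits equal to zero. This creates no new stopping sets. Since $r_\tau$ is nondecreasing, the parity bits of each frame still fit in the next $u$ steps. By (8), frame $\tau$ is lost with probability at most $e^{-r_\tau}/(2C)$.

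As in Theorem 1, an error implies that some trace of size $y\ge y_*=d/G(\alpha(d))$ consists of lost frames. For large $d$ we have $y_*\ge2\sqrt d+2$, so at least half of these frames have index $\tau\ge\sqrt d$.

For $h\ge3$, we have $F_{h+1}(1)\ge F_3(F_h(1))\ge F_h(1)^2$. For large $d$, these frames therefore satisfy $\alpha(\tau)+1\ge\alpha(d)$, and so $r_\tau\ge2\beta G(\alpha(d))$. Lemma 7 now gives

$$P_e(t,d)\le\sum_{y\ge y_*}2^{-y}e^{-\beta G(\alpha(d))\,y}\le e^{-\beta d}.\qquad\blacksquare$$

In particular, with this packet growth, BP meets the exponent requirement $\beta>2\log\rho(\overline{\mathbf A})$ used for mean-square stabilization in [3], [7]. Here $\rho$ is the spectral radius and $\overline{\mathbf A}$ is the entrywise absolute value of the plant matrix.
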